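# The collapse of interval null Bayes factors under priors on the log-density

Claude

*Autonomous unpublished manuscript*

## Summary

A goodness of fit test of a parametric family is often defended as an approximation to the test that the density lies within ε of the family, the prior under this interval null being the nonparametric prior conditioned on it. We show that this defence can fail however small ε is. The null families are compact, smooth families of positive densities on [0,1].

For finite mixtures and Kullback–Leibler neighbourhoods, the conditioned prior leaves the regular part of the family as ε → 0. This holds for every prior that supports the family without charging it and has bounded distortion under a dense space of exponential tilts. For general families and Gaussian priors obeying a weighted small ball law, we compute the large deviation rate of the conditioned prior in terms of a Rényi divergence. When the null is an exponential family and such a prior has a fixed scale, the interval null Bayes factor tends to 0 at every interior point of the null, for all ε below a constant times the nonparametric estimation rate. The point null Bayes factor tends to infinity at almost every such point.

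Embedding the family in the alternative does not prevent this. For identifiable regular families, embedding combined with a scale prior whose density is bounded, continuous and positive at zero restores the approximation under the null marginal when $\varepsilon=o(n^{-1/2})$.

*Keywords and Phrases:* Bayes factors; Borel–Kolmogorov paradox; Embedding; Goodness of fit tests; Interval null; Small ball probabilities.

## 1. INTRODUCTION

Few users of a parametric family $\mathcal F=\{f_\eta,\eta\in\Theta\}$ believe that it contains the true density $f$. They hope that it comes close. A goodness of fit problem thus has two formulations.

- Interval null hypothesis:
$$H_0^\varepsilon:\ \inf_\eta d(f_\eta,f)<\varepsilon\quad\text{versus}\quad H_1^\varepsilon:\ \inf_\eta d(f_\eta,f)\ge\varepsilon.\tag{1}$$
- Point null hypothesis:
$$H_0:\ f\in\mathcal F\quad\text{versus}\quad H_1:\ f\notin\mathcal F.\tag{2}$$

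The Bayesian case for solving (2) in place of (1) is that the two Bayes factors agree when ε is small. Berger and Delampady (1987) and Verdinelli and Wasserman (1996) established this in finite dimension. Rousseau (2007) asked how small ε must be, and showed that for a simple null the Kullback–Leibler radius may have to be as small as $n^{-2}$. She singled out large or infinite dimension as the case where the question matters most. She also observed that a parametric null can look heterogeneous from the side of a nonparametric prior, and argued that embedding the family in the alternative removes this heterogeneity.

In this paper we take up her question for a composite null in infinite dimension. For large classes of priors the answer is that *no ε is small enough*.

As an example, let $f_\eta(x)\propto e^{\eta x}$ on $[0,1]$ with $0\le\eta\le1$. Let the prior on the log-density be a normalised Brownian motion, and let $d$ be the $L_1$ distance. As ε → 0, the Bayes factor for (1) becomes the Bayes factor for the single hypothesis $\eta=1$. Under any $f_\eta$ with $\eta<1$, it tends to 0 whenever $\varepsilon_n\le cn^{-1/4}$, for some $c=c(\eta)>0$. This includes the uniform density, which lies in the null and is the centre of the prior.

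In finite dimension, the limit of a prior conditioned on shrinking neighbourhoods is known to depend on the distance. This is the Borel–Kolmogorov paradox; see Wetzels, Grasman and Wagenmakers (2010) for Bayes factors and Bungert and Wacker (2020) for a general account. In regular models it reweights the null prior and changes the Bayes factor by a bounded factor. Here it reverses the conclusion of the test.

The consistency theory of Dass and Lee (2004), Ghosal, Lember and van der Vaart (2008) and McVinish, Rousseau and Mengersen (2009) concerns (2). The closest result we know is due to Lambley, Sullivan and Taylor (2026). In a study of posterior modes, they show that ratios of small ball masses degenerate for a Gaussian measure projected onto a Hilbert sphere. We consider neighbourhoods of whole families, allow non-Gaussian priors, obtain rates, and derive the consequences for testing. Our Gaussian results take as input weighted small ball laws such as those of Lifshits and Linde (2005).

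Section 2 treats finite mixture nulls under a qualitative condition on the prior. Section 3 treats general nulls under Gaussian priors, with exact rates. Section 4 gives a construction for which the approximation is valid. The proofs are in the Appendix.

## 2. IS ANY INTERVAL SMALL ENOUGH?

### 2.1. Notations and context

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample in $[0,1]$, and write $f^n(X)=\prod_i f(X_i)$. Throughout, $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior, and $(\eta,x)\mapsto\log f_\eta(x)$ is $C^\infty$ on a neighbourhood of $\Theta\times[0,1]$. The letters $c,C$ denote positive constants that may change from line to line.

Let $K(h,g)=\int h\log(h/g)$. We use three discrepancies of the form
$$d(h,g)^r=\int\psi\{\log(g/h)\}\,h .$$

| $d$ | $r$ | $\psi(x)$ |
|---|---|---|
| $L_1$ distance | 1 | $\lvert e^x-1\rvert$ |
| twice the Hellinger distance | 2 | $4(e^{x/2}-1)^2$ |
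| $\sqrt{2K}$ | 2 | $2(e^x-1-x)$ |

Each of them dominates the $L_1$ distance, and
$$\psi(x)\sim|x|^r\ \ (x\to0),\qquad\psi(x)\ge c\min(|x|^r,1),\qquad|\psi'|\le C(1+\psi).\tag{3}$$

The nonparametric prior $\Pi$ is the law of
$$f=\bar f_\theta\cdot g(\bar F_\theta),\qquad\theta\sim\pi\text{ on }\Theta_1,\quad g\sim\Pi_1\text{ independently},$$
where $\bar F_\theta$ is the distribution function of $\bar f_\theta$ and $\Pi_1$ is a prior on densities on $[0,1]$. There are two cases.

- *Embedding*, as in Verdinelli and Wasserman (1998): $\Theta_1=\Theta$, $\bar f_\theta=f_\theta$, and $\pi$ has a continuous positive density.
- *No embedding*: $\Theta_1$ is a single point and $\bar f_\theta=1$.

Put $h_{\theta,\eta}=(f_\eta/\bar f_\theta)\circ\bar F_\theta^{-1}$, so that $d(f_\eta,f)=d(h_{\theta,\eta},g)$. We assume that $\Pi(\mathcal F)=0$ and that every $f_\eta$ is in the Kullback–Leibler support of $\Pi$. Both conditions hold for the series and Gaussian priors below.

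For $A\subset\Theta$ let
$$S_\varepsilon(A)=\{f:\ d(f_\eta,f)<\varepsilon\text{ for some }\eta\in A\},\qquad S_\varepsilon=S_\varepsilon(\Theta).$$
Let $m(X\mid S)=\int f^n(X)\,d\Pi(f\mid S)$, and let $m(X)$ be the marginal density under $\Pi$. For a prior $\pi_0$ on $\Theta$, let $m_0(X)=\int f_\eta^n(X)\,d\pi_0(\eta)$. The Bayes factors for (1) and (2) are
$$B_n(\varepsilon)=\frac{m(X\mid S_\varepsilon)}{m(X\mid S_\varepsilon^c)},\qquad B_n^\star=\frac{m_0(X)}{m(X)}.$$

Since $\Pi(\mathcal F)=0$, the two marginal laws of the infinite sample are mutually singular. The martingale argument of Dass and Lee (2004) then gives
$$B_n^\star\to\infty\quad P_\eta\text{-almost surely, for }\pi_0\text{-almost every }\eta.\tag{4}$$

### 2.2. Finite mixture nulls

Write $T_\varphi g=ge^\varphi/\int ge^\varphi$ for the exponential tilt of $g$. We impose one further condition on the prior.

**(T)** There is a normed space $\mathcal E$ of bounded functions, dense in $L_2[0,1]$, in which the functions $\log h_{\theta,\eta}$ form a bounded set. Moreover, for every $L$ there is an $M$ such that
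$$\Pi_1(G)\le M\,\Pi_1(T_\varphi G)$$
whenever $\|\varphi\|_{\mathcal E}\le L$ and $G$ is a measurable subset of $\{g:\int|\log g|\le L\}$.

A *finite mixture family* has the form
$$f_\eta=\sum_{i=0}^k\omega_i\,q_i(\cdot\,;\lambda_i),\qquad\eta=(\omega_1,\dots,\omega_k,\lambda_0,\dots,\lambda_k),\qquad k\ge1.$$
The weights $\omega_i$ are nonnegative and sum to one. The $q_i$ are positive densities, smooth in $(x,\lambda_i)$, and any of the parameters $\lambda_i$ may be absent. Call $\eta$ *regular* if it is interior to $\Theta$ and the Fisher information at $\eta$ is nonsingular.

**Theorem 1.** *Let $\mathcal F$ be a finite mixture family, let $d=\sqrt{2K}$, and assume (T). With or without embedding, the following hold.*

- *(i) For every compact set $A$ of regular parameters, $\Pi(S_\varepsilon(A)\mid S_\varepsilon)\to0$ as $\varepsilon\to0$.*
- *(ii) Let $f_0\in\mathcal F$, and suppose that every $\eta$ with $f_\eta=f_0$ is regular. There are $c>0$ and numbers $\bar\varepsilon_n>0$ such that, for every sequence $0<\varepsilon_n\le\bar\varepsilon_n$,*
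$$P_{f_0}\big[B_n(\varepsilon_n)\le e^{-cn}\big]\to1 .$$

The proof is given in Appendix 5.2.

**Remark 1.** When almost every member of $\mathcal F$ satisfies the hypothesis of (ii), comparison with (4) shows that no absolutely continuous $\pi_0$ reconciles the two Bayes factors.

The cause is geometric. Along a finite dimensional space of tilts, the volume of a small Kullback–Leibler ball depends on its centre through a determinant. When the centre is a nontrivial mixture, the ball loses a fixed factor per dimension against one of two neighbouring mixtures. Condition (T) makes arbitrarily many dimensions available.

**Example 1 (Series priors).** Let $g=T_w1$ with $w=\sum_{j\ge1}\sigma_j\xi_jP_j$, where the $P_j$ are the orthonormal Legendre polynomials and the series converges uniformly almost surely. Suppose that the $\xi_j$ are i.i.d. with density $e^{-V}$ and that, for some $a>0$,
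$$\sigma_j\ge cj^{-a},\qquad|V(x)-V(y)|\le C|x-y|(1+|x|+|y|)^a .$$
Gaussian, Laplace and Student coefficients are all allowed.

If $\int|\log g|\le L$, the coefficients of $w$ satisfy $|w_j|\le L\sqrt{2j+1}$. Those of $\varphi\in C^s[0,1]$ satisfy $|\varphi_j|\le Cj^{-s}\|\varphi\|_{C^s}$. The log Radon–Nikodym derivative associated with the tilt is
$$\sum_j\big[V(w_j/\sigma_j)-V\{(w_j+\varphi_j)/\sigma_j\}\big].$$
For $s$ large, this series converges absolutely and is bounded in terms of $L$ and $\|\varphi\|_{C^s}$. Hence (T) holds with $\mathcal E=C^s[0,1]$, for every family of Section 2.1.

## 3. LOCATING THE COLLAPSE UNDER GAUSSIAN PRIORS

In this section $\mathcal F$ is any family as in Section 2.1, and $d$ is any of the three discrepancies.

### 3.1. The prior mass of the interval null

Let $g=T_{\tau W}1$, where $W$ is a centred Gaussian process with continuous paths and reproducing kernel Hilbert space $\mathbb H$. Constants do not affect $g$, so we write $\|w\|_{\mathbb H}$ for the smallest $\mathbb H$-norm of $w+a$ over $a\in\mathbb R$. Let $\|w\|_{r,h}^r=\int|w|^rh$.

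We assume the following for some $\beta,\kappa>0$, with $\alpha=1/(1+r\beta)$.

- **(G1)** $-\log P(\|W\|_\infty\le\delta)=O(\delta^{-1/\beta})$ as $\delta\to0$.
- **(G2)** For each continuous positive density $h$, as $\delta\to0$,
$$-\delta^{1/\beta}\log P(\|W\|_{r,h}\le\delta)\to\kappa(h):=\kappa\Big(\int h^\alpha\Big)^{1/(1-\alpha)}.$$
- **(G3)** $\|w\|_{\mathbb H}<\infty$ for all $w\in C^\infty[0,1]$.

**Example 2 (Fractional Brownian and Matérn priors).** Fractional Brownian motion with Hurst index $\beta\in(0,1)$ satisfies (G1), and (G2) for both $r=1$ and $r=2$, by Lifshits and Linde (2005).

The Matérn process of any smoothness $\beta>0$ satisfies (G1) by van der Vaart and van Zanten (2011). By Widom (1963), its covariance eigenvalues in $L_2(h)$ are asymptotic to $C(j^{-1}\int h^\alpha)^{2\beta+1}$, with $\alpha=1/(2\beta+1)$. De Bruijn's Tauberian theorem, applied to the Laplace transform of $\|W\|_{2,h}^2$, then gives (G2) for $r=2$.

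In both cases (G3) follows from the spectral description of $\mathbb H$.

The scale $\tau$ is of one of two kinds.

- *Fixed scale*: $\tau=1$.
- *Random scale*: $\tau$ is independent of $W$ and has a density $\varpi$ with $s^2\log\varpi(s)\to-b$ as $s\to0$, where $0\le b<\infty$. An inverse gamma prior on $\tau^2$ has $b>0$. Half-normal and half-Cauchy priors on $\tau$ have $b=0$.

Define the Rényi divergence
$$R(\theta,\eta)=\frac1{\alpha-1}\log\int f_\eta^\alpha\,\bar f_\theta^{\,1-\alpha},$$
so that $\kappa(h_{\theta,\eta})=\kappa e^{-R(\theta,\eta)}$. For a fixed scale put
$$D(\varepsilon)=\varepsilon^{-1/\beta},\qquad I(\theta,\eta)=\kappa e^{-R(\theta,\eta)}.$$
For a random scale put $D(\varepsilon)=\varepsilon^{-2/(2\beta+1)}$ and
$$\begin{aligned}I(\theta,\eta)&=\inf_{\sigma>0}\Big\{\kappa e^{-R(\theta,\eta)}\sigma^{1/\beta}+\frac{b+\frac12\|\log h_{\theta,\eta}\|_{\mathbb H}^2}{\sigma^2}\Big\}\\&=C_{\beta,\kappa}\Big\{e^{-2\beta R(\theta,\eta)}\big(b+\tfrac12\|\log h_{\theta,\eta}\|_{\mathbb H}^2\big)\Big\}^{1/(2\beta+1)}.\end{aligned}\tag{5}$$
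In both cases let
$$J(\eta)=\min_{\theta\in\Theta_1}I(\theta,\eta),\qquad\Delta(\eta)=J(\eta)-\min_\Theta J.$$
These functions are continuous, by (G3) and the closed graph theorem.

**Theorem 2.** *Assume (G1)–(G3), with a fixed or random scale, with or without embedding. For every nonempty compact $A\subset\Theta$,*
$$\lim_{\varepsilon\to0}\frac{\log\Pi(S_\varepsilon(A))}{D(\varepsilon)}=-\min_AJ .$$
*In particular, $D(\varepsilon)^{-1}\log\Pi(S_\varepsilon(A)\mid S_\varepsilon)\to-\min_A\Delta$.*

The proof is given in Appendix 5.3.

**Remark 2.** With a fixed scale and no embedding, $-R$ is the Rényi entropy of $f_\eta$. The conditioned prior therefore concentrates on the members of $\mathcal F$ of minimal Rényi entropy. With embedding, it concentrates on the members that belong to a pair at maximal Rényi divergence. The density of $\pi$ plays no role in the rate.

### 3.2. Comparison of the two Bayes factors

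Let $\varepsilon_n^*$ solve $D(\varepsilon)=n\varepsilon^2$. Thus $\varepsilon_n^*=n^{-\beta/(2\beta+1)}$ for a fixed scale, and $\varepsilon_n^*=n^{-(2\beta+1)/(4\beta+4)}$ for a random scale.

**Theorem 3.** *Under the assumptions of Theorem 2, let the data come from $f_{\eta_0}$, where $\Delta(\eta_0)>0$.*

- *(i) There is $c>0$ such that, for every sequence $0<\varepsilon_n\le c\,\varepsilon_n^*$,*
$$P_{\eta_0}\big[B_n(\varepsilon_n)\le\exp\{-c\min(n,D(\varepsilon_n))\}\big]\to1 .$$
- *(ii) If $\varepsilon_n=o(\varepsilon_n^*)$ and $D(\varepsilon_n)=o(n)$, then $D(\varepsilon_n)^{-1}\log B_n(\varepsilon_n)\to-\Delta(\eta_0)$ in probability.*
- *(iii) If $J$ has a unique minimiser $\eta^*$, then for each fixed $n$, $B_n(\varepsilon)\to f_{\eta^*}^n(X)/m(X)$ in probability as $\varepsilon\to0$.*

The proof is given in Appendix 5.4.

**Remark 3.** The range of ε in (i) cannot be enlarged in general. Take a fixed scale, no embedding, and the $L_1$ or Hellinger distance. The posterior then contracts at rate $\varepsilon_n^*$ (van der Vaart and van Zanten, 2008a). Hence $B_n(\varepsilon_n)\to\infty$ when $C\varepsilon_n^*\le\varepsilon_n\to0$ and $C$ is large.

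**Corollary 4.** *Let $f_\eta=\exp\{\eta\cdot t-\Lambda(\eta)\}$, where $1,t_1,\dots,t_p$ are smooth and linearly independent on $[0,1]$. Assume (G1)–(G3), with or without embedding, and let $\eta_0$ be interior to $\Theta$. With a fixed scale, $\Delta(\eta_0)>0$, so Theorem 3 applies. With a random scale, the same is true for all $b$ above a threshold depending on $\eta_0$.*

*Proof of Corollary 4.* The case without embedding corresponds to $\theta=0$. We have
$$(1-\alpha)R(\theta,\eta)=\alpha\Lambda(\eta)+(1-\alpha)\Lambda(\theta)-\Lambda\{\alpha\eta+(1-\alpha)\theta\}.$$
Since $\nabla\Lambda$ is injective, $\nabla_\eta R$ vanishes only at $\eta=\theta$, where $R=0$. The maximum of $R$ over $\Theta_1\times\Theta$ is positive, so it is attained only with $\eta\in\partial\Theta$. This proves the first claim.

By (5), as $b\to\infty$, $b^{-1/(2\beta+1)}I$ converges uniformly to a strictly decreasing function of $R$. This proves the second claim. ∎

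**Remark 4.** Embedding alone therefore does not help, and neither does a random scale alone. If $b=0$, there is no embedding, and $\mathcal F$ contains the uniform density, then $J$ vanishes only at that density. Theorem 3 applies to every other member of $\mathcal F$.

## 4. EMBEDDING TOGETHER WITH A RANDOM SCALE

### 4.1. Validity of the approximation

For $\theta\in\Theta$, let $\rho_\theta(w)$ be the distance in $L_r[0,1]$ from $w-\int w$ to the span of the $p$ transformed scores $(\partial_\theta\log f_\theta)\circ\bar F_\theta^{-1}$.

**Theorem 5.** *Consider the embedded prior with $g=T_{\tau W}1$, and assume (G3). Suppose that $\eta\mapsto f_\eta$ is injective, with nonsingular Fisher information on $\Theta$. Suppose that $\tau$ is independent of $W$, with a bounded density $\varpi$ that is continuous and positive at $0$.*

*Then, as $\varepsilon\to0$, the law of $\theta$ given $S_\varepsilon$ converges in total variation to*
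$$d\pi_0(\theta)\propto E\big[1/\rho_\theta(W)\big]\,d\pi(\theta).$$
*With this $\pi_0$ and any $\varepsilon_n=o(n^{-1/2})$, $B_n(\varepsilon_n)/B_n^\star\to1$ in probability when $X$ has density $m_0$.*

The proof is given in Appendix 5.5.

**Remark 5.** Conditioning now forces $\tau$ to be of order ε and leaves $W$ of order one. Only one coordinate is squeezed, so the volume factors behind Theorems 1 and 2 do not accumulate.

### 4.2. Discussion

Embedding gives all members of the null the same rate of estimation. An interval null requires much more: it compares prior masses of the form $\exp\{-J(\eta)D(\varepsilon)\}$, so any variation in the constant $J$ decides the test. A Bayes factor computed as a limiting ratio of posterior to prior mass near the model may then be testing a small part of that model, chosen by the geometry of the prior.

Our results concern null priors obtained by conditioning, which is the construction used to justify point nulls. They do not cover families with unbounded log-likelihood ratios, such as the normal family, and we make no claim for Dirichlet mixtures or Pólya trees. Theorem 2 detects collapse at the exponential scale only. A constant $J$ does not by itself imply that the approximation is valid.

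## 5. APPENDIX

### 5.1. A bound on the interval null Bayes factor

**Lemma 6.** *Let the data come from $f_0\in\mathcal F$. Let $U$ be relatively open in $\Theta$ and contain every $\eta$ with $f_\eta=f_0$. Let $\varepsilon_n\to0$ and $\gamma_n=\Pi(S_{\varepsilon_n}(U)\mid S_{\varepsilon_n})$. There is $c_U>0$, not depending on $(\varepsilon_n)$, with the following property. If $m(X)\ge e^{-a_n}f_0^n(X)$ with probability tending to one, and $e^{a_n}(\gamma_n+e^{-c_Un})\to0$, then*
$$B_n(\varepsilon_n)=O_P\{e^{a_n}(\gamma_n+e^{-c_Un})\}.$$

*Proof.* By compactness of $\Theta\setminus U$, for large $n$ every $f\in S_{\varepsilon_n}\setminus S_{\varepsilon_n}(U)$ is at Kolmogorov distance at least $2c$ from $f_0$. Let $\Omega_n$ be the event that the empirical distribution is within Kolmogorov distance $c$ of $f_0$. Then $P_{f_0}(\Omega_n)\to1$, and $P_f(\Omega_n)\le2e^{-2nc^2}$ for those $f$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Fubini's theorem gives
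$$E_{f_0}\big[1_{\Omega_n}\,m(X\mid S_{\varepsilon_n})/f_0^n(X)\big]\le\gamma_n+2e^{-2nc^2}.$$
The result follows from Markov's inequality and $m(X\mid S^c_{\varepsilon_n})\ge m(X)-m(X\mid S_{\varepsilon_n})$. ∎

### 5.2. Proof of Theorem 1

Part (ii) follows from (i) and Lemma 6. Choose $U$ whose closure consists of regular points, and choose $\bar\varepsilon_n\to0$ so that $\varepsilon_n\le\bar\varepsilon_n$ implies $\gamma_n\le e^{-n}$. The Kullback–Leibler support condition allows $a_n=an$ for every $a>0$ (Schwartz, 1965).

For (i), fix $\theta_0\in\Theta_1$ and a regular $\eta_0$. Put $\zeta=\varepsilon^2/2$ and $h_\eta=h_{\theta,\eta}$. Let $U_j$ be the closed ball of radius $j\delta$ around $\eta_0$, and let
$$\Sigma_j=\{g:\ K(h_\eta,g)<\zeta\text{ for some }\eta\in U_j\}.$$
We show that, for $\delta$ small and every $\gamma>0$,
$$\Pi_1(\Sigma_1)\le\gamma\,\Pi_1(\Sigma_3)\quad\text{for all small }\zeta,\tag{6}$$
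uniformly for $\theta$ in a fixed neighbourhood of $\theta_0$. Covering $\Theta_1\times A$ by finitely many neighbourhoods and integrating in $\theta$ then gives (i). All estimates below are uniform in such $\theta$ and in $\eta\in U_3$.

*Step 1: coordinates along the family.* We have $h_\eta=\sum_i\omega_i\tilde q_i$, where $\tilde q_i=(q_i/\bar f_\theta)\circ\bar F_\theta^{-1}$. Let $y_\lambda$ be the vector of the $p$ functions $\tilde q_i-\tilde q_0$ ($i\ge1$) and $\partial\tilde q_i/\partial\lambda_i$ ($i\ge0$), and put $\ell_\lambda(v)=\int v\,y_\lambda$.

These functions integrate to zero and are linearly independent near $\eta_0$. They do not depend on the weights, which is the elementary fact behind Terracini's lemma. We may shrink $\delta$ and the neighbourhood of $\theta_0$ so that, throughout:

- there are fixed $b_1,\dots,b_p\in\mathcal E$ for which the matrix $(\ell_\lambda(b_i))_i$ has a bounded inverse;
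- there is a fixed interval $B$ with $|\int_B(\tilde q_1-\tilde q_0)|\ge c$.

For $\log g\in L_1$, the gradient of $\eta\mapsto K(h_\eta,g)$ is $-\ell_\lambda\{\log(g/h_\eta)\}$ multiplied by a diagonal matrix whose entries are $1$ or $\omega_i$. Its Hessian is the Fisher information minus $\int(\partial_\eta^2h_\eta)\log(g/h_\eta)$.

If $g\in\Sigma_3$, the inequality $\int h|\log(g/h)|\le K(h,g)+\sqrt{2K(h,g)}$ gives $\|\log(g/h_\eta)\|_1\le C(\sqrt\zeta+\delta)$ on $U_3$. Hence, for $\delta$ and $\zeta$ small, the eigenvalues of the Hessian lie in $[c,C]$ on $U_3$. We now fix $\delta$, and define
$$\mu_\rho(\eta)=\Pi_1\big\{g:\ K(h_\eta,g)<\zeta,\ \ |\ell_\lambda\{\log(g/h_\eta)\}|\le\rho\big\}.$$

For a given $g$, consider the set of $\eta\in U_3$ satisfying both constraints. It is empty unless $g\in\Sigma_3$, and by strong convexity its volume is at most $C\rho^p$.

If $g\in\Sigma_1$, the minimiser of $K(h_\eta,g)$ over $U_3$ is within $O(\sqrt\zeta)$ of $U_1$. It is therefore a critical point interior to $U_2$. For $\rho$ small enough, depending on $g$, the set contains a ball of radius $c\rho$ in $U_2$. Fubini's theorem and Fatou's lemma give
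$$c\,\Pi_1(\Sigma_1)\le\liminf_{\rho\to0}\rho^{-p}\int_{U_2}\mu_\rho,\qquad\rho^{-p}\int_{U_3}\mu_\rho\le C\,\Pi_1(\Sigma_3).\tag{7}$$

For $\eta\in U_2$, let $\eta_\pm\in U_3$ be obtained by adding $\pm\delta$ to $\omega_1$. The three points share the same $\lambda$, and $h_\eta=(h_{\eta_+}+h_{\eta_-})/2$. By (7), it suffices to show that for every $\gamma>0$, all small $\zeta$ and all $\rho>0$,
$$\mu_\rho(\eta)\le\gamma\{\mu_\rho(\eta_+)+\mu_\rho(\eta_-)\}.\tag{8}$$

*Step 2: a space of tilts.* Fix an integer $m$. Put $x_\eta=\int_Bh_\eta$, which is bounded away from $0$ and $1$, and let
$$Q_\eta=\operatorname{diag}\{x_\eta\,\mathrm{Id}_m,\ (1-x_\eta)\,\mathrm{Id}_m\}.$$
Let $\chi_1,\chi_2,\dots$ be the Rademacher functions. Consider the $2m$ functions $\chi_{j+i}1_B$ ($1\le i\le m$) and $\chi_{j+i}1_{B^c}$ ($m<i\le2m$).

Rademacher functions, and products of two distinct ones, tend weakly to zero as the indices grow. So, as $j\to\infty$, the covariance matrix of these $2m$ functions under $h_\eta$ tends to $Q_\eta$, and their images under $\ell_\lambda$ tend to $0$. Both limits are uniform, by compactness.

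Take $j$ large, approximate the functions in $L_2$ by elements of $\mathcal E$, and subtract small combinations of the $b_i$. This gives $e=(e_1,\dots,e_{2m})\in\mathcal E^{2m}$, depending only on $(\theta,\lambda)$, with the following properties:

- $\ell_\lambda(e_i)=0$ for all $i$;
- the covariance matrix of $e$ under $h_\eta$ is as close to $Q_\eta$ as we wish;
- once $m$ and this accuracy are fixed, the $e_i$ are uniformly bounded in $\|\cdot\|_\infty$ and in $\|\cdot\|_{\mathcal E}$.

*Step 3: volumes of slices.* For a function $v$, taken modulo constants, let
$$\Phi_\eta(v)=K(h_\eta,T_vh_\eta)=\log\int e^vh_\eta-\int vh_\eta=\min_{a\in\mathbb R}\int(e^{v+a}-1-v-a)\,h_\eta.\tag{9}$$
Define
$$V_\eta(v)=\operatorname{Leb}\{z\in\mathbb R^{2m}:\Phi_\eta(v+z\cdot e)<\zeta\},\qquad N_\eta(v)=\Big\{\zeta-\inf_z\Phi_\eta(v+z\cdot e)\Big\}_+ .$$
The last expression in (9) is an infimum of linear functions of $h_\eta$. Hence
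$$N_\eta\le\tfrac12(N_{\eta_+}+N_{\eta_-}).\tag{10}$$

Suppose that $\Phi_\eta(v)<\zeta$, and let $\eta'\in\{\eta,\eta_+,\eta_-\}$. The function $H(z)=\Phi_{\eta'}(v+z\cdot e)$ is convex and nonnegative. By (9) and the boundedness of $h_{\eta'}/h_\eta$, we have $H(0)\le C\zeta$.

The Hessian of $H$ is the covariance matrix of $e$ under $T_{v+z\cdot e}h_{\eta'}$. By Pinsker's inequality, this density is within $O(\sqrt\zeta+|z|)$ of $h_{\eta'}$ in $L_1$. Thus, for small $\zeta$ and on a ball around $0$ that does not depend on $\zeta$, the Hessian lies between $2^{-1/m}Q_{\eta'}$ and $2^{1/m}Q_{\eta'}$.

Nonnegativity of $H$ now gives $|\nabla H(0)|=O(\sqrt\zeta)$. By convexity, the minimiser of $H$ and the set $\{H<\zeta\}$ lie within $O(\sqrt\zeta)$ of the origin. Expanding $H$ at its minimiser, we find that $V_{\eta'}(v)$ lies within a factor $2$ of
$$c_m\Big\{N_{\eta'}(v)\Big/\sqrt{x_{\eta'}(1-x_{\eta'})}\Big\}^m,\tag{11}$$
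where $c_m$ depends only on $m$.

The function $\sqrt{x(1-x)}$ is strongly concave, and $|x_{\eta_+}-x_{\eta_-}|\ge c\delta$. Its value at $x_\eta$ therefore exceeds the average of its values at $x_{\eta_\pm}$ by a factor of at least $1+c_1$, where $c_1>0$ does not depend on $m$. Combining this with (10) and (11),
$$V_\eta(v)\le\gamma_m\{V_{\eta_+}(v)+V_{\eta_-}(v)\},\qquad\gamma_m=4(1+c_1)^{-m}.\tag{12}$$

*Step 4: from volumes to prior masses.* Let $\nu_\eta$ be the law of $\log(g/h_\eta)$ modulo constants, and let $G_\eta=\{\Phi_\eta<\zeta,\ |\ell_\lambda|\le\rho\}$. Then $\mu_\rho(\eta)=\nu_\eta(G_\eta)$, and $0<V_\eta<\infty$ on $G_\eta$. By (12) and $\ell_\lambda(e_i)=0$,
$$\nu_\eta(G_\eta)\le\gamma_m\sum_\pm\int dz\int\frac{1_{G_\eta}(v)\,1_{G_{\eta_\pm}}(v+z\cdot e)}{V_\eta(v)}\,d\nu_\eta(v).$$

Only $z=O(\sqrt\zeta)$ contributes, so $\|z\cdot e\|_{\mathcal E}\le1$ when $\zeta$ is small. Apply (T) with $\varphi=\log(h_{\eta_\pm}/h_\eta)+z\cdot e$. The resulting constant $M$ does not depend on $m$. Since $V_\eta$ is invariant under $v\mapsto v+z\cdot e$,
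$$\nu_\eta(G_\eta)\le M\gamma_m\sum_\pm\int_{G_{\eta_\pm}}\Big\{\int\frac{1_{G_\eta}(v-z\cdot e)}{V_\eta(v)}\,dz\Big\}\,d\nu_{\eta_\pm}(v),$$
with the convention $0/0=0$. The inner integral is at most $1$. Taking $m$ large proves (8). ∎

### 5.3. Proof of Theorem 2

We use four known facts. Let $Z$ be a centred Gaussian element of a separable Banach space, with reproducing kernel norm $|\cdot|$ and corresponding unit ball $\mathbb H_1$. Let $\mathcal C,\mathcal C'$ be closed symmetric convex sets.

- **(a)** $P(Z\in w+\mathcal C)\ge e^{-|w|^2/2}P(Z\in\mathcal C)$, by the Cameron–Martin formula.
- **(b)** $P(Z\in w+\mathcal C)\le P(Z\in\mathcal C)$, by Anderson's inequality. If $\mathcal C$ is a ball of a continuous seminorm, the right side may be multiplied by $\exp(-\frac12\inf_{w'\in w+\mathcal C}|w'|^2)$ (Kuelbs, Li and Linde, 1994).
- **(c)** $P(Z\in\mathcal C+y\mathbb H_1)\ge\mathcal N\{\mathcal N^{-1}(P(Z\in\mathcal C))+y\}$, where $\mathcal N$ is the standard normal distribution function. This is Borell's inequality.
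- **(d)** $P(Z\in\mathcal C\cap\mathcal C')\ge P(Z\in\mathcal C)P(Z\in\mathcal C')$ (Royen, 2014).

For (a)–(c), see also van der Vaart and van Zanten (2008b).

*Lower bound.* We prove that for every $\eta\in\Theta$ and $\gamma>0$ there is an $L$ such that, for small ε,
$$\Pi\big\{d(f_\eta,f)<\varepsilon,\ \|\log(f/f_\eta)\|_\infty\le3L\varepsilon\big\}\ge e^{-(J(\eta)+\gamma)D(\varepsilon)}.\tag{13}$$

Let $\theta$ attain $J(\eta)$, and put $h=h_{\theta,\eta}$. Let $w$ be the version of $\log h+\text{constant}$ of least $\mathbb H$-norm. Given $\tau=s$, put $v=sW-w$, and consider the event
$$\|v\|_{r,h}\le(1-2/L)\varepsilon,\qquad\Big|\int vh\Big|\le\varepsilon/L,\qquad\|v\|_\infty\le L\varepsilon .$$
On this event, $\log(g/h_{\theta',\eta})=v-\int vh+O(\varepsilon^2)$ uniformly for $|\theta'-\theta|\le\varepsilon^2$. By (3), both conditions in (13) then hold for small ε. The $\pi$-mass of these $\theta'$ is at least $c\varepsilon^{2p}$.

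By (a), (d), (G1) and (G2), when $\varepsilon/s\to0$ the event has probability at least
$$\exp\Big[-\frac{\|\log h\|_{\mathbb H}^2}{2s^2}-\Big\{\kappa(h)(1-2/L)^{-1/\beta}+CL^{-1/\beta}+o(1)\Big\}\Big(\frac s\varepsilon\Big)^{1/\beta}\Big].$$
For a fixed scale, take $L$ large. For a random scale, also integrate over $s\sqrt{D(\varepsilon)}\in[\sigma,\sigma(1+1/L)]$. This interval has prior mass at least $\exp\{-(b+o(1))D(\varepsilon)/\sigma^2\}$. Choosing $\sigma$ nearly optimal in (5), and then $L$ large, proves (13).

*Upper bound.* A small value of $d(h,g)$ does not make $\log(g/h)$ uniformly small. The next lemma shows that the places where it is large do not affect the exponent.

**Lemma 7.** *Consider sequences $\varepsilon\to0$ and $s>0$ with $\delta=\varepsilon/s\to0$, and a convergent sequence of parameters $(\theta,\eta)$. Write $h'=h_{\theta,\eta}$, let $h$ be its limit, and put $N=\delta^{-1/\beta}$. For every $L_0$,*
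$$P\{d(h',T_{sW}1)<\varepsilon\}\le\exp\Big[-(1-o(1))\Big\{\kappa(h)N+\frac{\|\log h\|_{\mathbb H}^2}{2s^2}\Big\}\Big]+e^{-L_0N}.$$

*Proof.* By (c) and (G1), there is an $M$ such that, with probability at least $1-e^{-L_0N}$, $W$ is within uniform distance $\delta$ of $M\sqrt N\,\mathbb H_1$.

We cover this set by the packing argument of Kuelbs and Li (1993). Put $u=\delta/\sqrt\varepsilon$. Suppose that $w_1,\dots,w_T\in M\sqrt N\,\mathbb H_1$ are $u/2$-separated in the uniform norm. For each $a>0$, the balls of radius $au/5$ around the points $aw_j$ are disjoint. By (a) and (G1),
$$\log T\le a^2M^2N/2+O\{1+(au)^{-1/\beta}\}=a^2M^2N/2+o(N).$$
Since $a$ is arbitrary, $e^{o(N)}$ uniform balls of radius $u$ cover the set. It is enough to bound the probability of the event within each ball, uniformly over the balls.

In a ball that meets the event, pick a point $w_0$ of the intersection, and let
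$$G=\{x:\ |\log(T_{sw_0}1/h')(x)|\le\sqrt\varepsilon\}.$$
By (3), $\operatorname{Leb}(G^c)=O(\varepsilon^{r/2})$. Every $w$ in the same ball has $\|sw-sw_0\|_\infty\le2\sqrt\varepsilon$, and so $|\log(T_{sw}1/h')|\le5\sqrt\varepsilon$ on $G$. If $w$ also belongs to the event, (3) gives $sw\in\log h'+\mathcal C$, where
$$\mathcal C=\Big\{v:\ \min_{a\in\mathbb R}\|(v-a)1_G\|_{r,h}\le\varepsilon'\Big\},\qquad\varepsilon'=(1+o(1))\varepsilon .$$

By (b),
$$P(sW\in\log h'+\mathcal C)\le\exp\Big\{-\frac1{2s^2}\inf_{w'\in\log h'+\mathcal C}\|w'\|_{\mathbb H}^2\Big\}\,P(sW\in\mathcal C).$$
The lower limit of this infimum is at least $\|\log h\|_{\mathbb H}^2$, uniformly over the balls. Indeed, any $\mathbb H$-bounded sequence of such $w'$ has a subsequence converging weakly in $\mathbb H$ and uniformly. Since $\operatorname{Leb}(G^c)\to0$, the limit is $\log h$ plus a constant. The norm is weakly lower semicontinuous, which gives the claim.

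It remains to bound $P(sW\in\mathcal C)$. Fix an integer $L$, and suppose that $sW\in\mathcal C$ and $\|W\|_\infty\le L\delta$. The minimising constant for $W$ may be taken in $[-L\delta,L\delta]$, and $G^c$ contributes $o(\delta)$ to the norm. Hence $\|W-a\|_{r,h}\le(1+2/L)\delta$ for some $a$ in a fixed grid of $2L^2+1$ points. By (d) and Anderson's inequality,
$$P(sW\in\mathcal C)\le\frac{(2L^2+1)\,P\{\|W\|_{r,h}\le(1+2/L)\delta\}}{P(\|W\|_\infty\le L\delta)}.$$
Applying (G1) and (G2), and then letting $L\to\infty$, gives $P(sW\in\mathcal C)\le e^{-(\kappa(h)-o(1))N}$. ∎

We return to the theorem. By the last bound in (3), if $d(f_\eta,f)<\varepsilon$ and $|\eta-\eta'|\le\varepsilon^3$, then $d(f_{\eta'},f)^r<\varepsilon^r+C\varepsilon^3$. An $\varepsilon^3$-net of $A$ therefore gives
$$\Pi(S_\varepsilon(A))\le C\varepsilon^{-3p}\sup_{\theta\in\Theta_1,\,\eta\in A}\Pi_1\{d(h_{\theta,\eta},g)<(1+o(1))\varepsilon\}.$$
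For a fixed scale, apply Lemma 7 along convergent subsequences of near maximisers.

For a random scale, take $0<b'<b$, or $b'=0$ if $b=0$. Since $Ee^{b'/\tau^2}<\infty$,
$$\Pi_1\{d(h_{\theta,\eta},g)<\varepsilon\}\le C\sup_{s>0}e^{-b'/s^2}P\{d(h_{\theta,\eta},T_{sW}1)<\varepsilon\}.$$
Take near maximisers $(\theta,\eta,s)$. Pass to a subsequence along which $(\theta,\eta)$ converges, with $h_{\theta,\eta}\to h$, and $s\sqrt{D(\varepsilon)}\to\sigma\in[0,\infty]$.

- If $0<\sigma<\infty$, Lemma 7 gives the expression in braces in the first line of (5), with $b'$ in place of $b$.
- If $\sigma=\infty$, Lemma 7 gives a bound smaller than $e^{-LD(\varepsilon)}$ for every $L$.
- If $\sigma=0$ and $b>0$, the factor $e^{-b'/s^2}$ gives such a bound.
- If $\sigma=0$, $b=0$ and $h\ne1$, the event forces $\|sW\|_\infty\ge c$. This has probability at most $e^{-c'/s^2}$, which again gives such a bound.
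- If $b=0$ and $h=1$, then $\min_AJ=0$ and there is nothing to prove.

Letting $b'\uparrow b$ completes the proof. ∎

### 5.4. Proof of Theorem 3

Put $f_0=f_{\eta_0}$. Suppose that $\|\log(f/f_0)\|_\infty\le C\varepsilon$ on a set $G$, with ε small. The average of $\log\{f^n(X)/f_0^n(X)\}$ under $\Pi(\cdot\mid G)$ has mean and variance of order at most $n\varepsilon^2$. Jensen's and Chebyshev's inequalities give
$$\log\{m(X\mid G)/f_0^n(X)\}\ge-Cn\varepsilon^2-O_P(\sqrt n\,\varepsilon).\tag{14}$$
By (13) at $\varepsilon=\varepsilon_n^*$, we may therefore take $a_n=CD(\varepsilon_n^*)=o(n)$ in Lemma 6.

For $0<\gamma<\Delta(\eta_0)/2$, let $U=\{\Delta>\Delta(\eta_0)-\gamma\}$. This set is admissible in Lemma 6, because $\Delta(\eta)$ depends only on $f_\eta$. By Theorem 2, $\gamma_n\le\exp\{-(\Delta(\eta_0)-2\gamma)D(\varepsilon_n)\}$ for large $n$.

If $\varepsilon_n\le c\,\varepsilon_n^*$ with $c$ small, then $a_n$ is less than half of $(\Delta(\eta_0)-2\gamma)D(\varepsilon_n)$, and Lemma 6 gives (i). Under the hypotheses of (ii), $a_n=o(D(\varepsilon_n))$ and $D(\varepsilon_n)=o(n)$, so Lemma 6 gives the upper bound in (ii).

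For the lower bound, let $G$ be the set in (13) with $\eta=\eta_0$ and $\varepsilon=\varepsilon_n$. Then
$$m(X\mid S_{\varepsilon_n})\ge\frac{\Pi(G)}{\Pi(S_{\varepsilon_n})}\,m(X\mid G).$$
Apply (13), Theorem 2 and (14), noting that $n\varepsilon_n^2=o(D(\varepsilon_n))$. Finally, $m(X\mid S_{\varepsilon_n}^c)/f_0^n(X)=O_P(1)$, since its expectation is one. This proves (ii).

For (iii), Theorem 2 shows that $\|f-f_{\eta^*}\|_1\to0$ in $\Pi(\cdot\mid S_\varepsilon)$-probability. Hence $m(\cdot\mid S_\varepsilon)\to f_{\eta^*}^n$ in $L_1$. Since $\Pi(S_\varepsilon)\to0$, also $m(\cdot\mid S_\varepsilon^c)\to m$ in $L_1$. ∎

### 5.5. Proof of Theorem 5

*Step 1: a uniform bound.* We show that for small ε, uniformly in $\theta$ and $s>0$,
$$P\Big\{\min_\eta d(h_{\theta,\eta},T_{sW}1)<\varepsilon\Big\}\le C(\varepsilon/s)^2.\tag{15}$$

Let $\varphi=\log(h_{\theta,\eta'}/h_{\theta,\eta})$ and $t=|\eta-\eta'|$. By smoothness, $\varphi$ is $Ct$-Lipschitz. By identifiability, nonsingularity and compactness, its oscillation is at least $t/C$. So there is $c_1>0$ such that, for every constant $a$, $|\varphi+a|\ge c_1t$ on a set of measure at least $c_1$.

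Let $E$ be the span of $\cos2\pi ku$ and $\sin2\pi ku$, for a fixed large integer $k$. Let $e\in E$ have amplitude $y$. There are two cases.

- If $c_1t\ge2y$, then $|e-\varphi-a|\ge y$ on the set just described.
- Otherwise $\varphi$ varies by at most $y/4$ over each period of $e$. Then $|e-\varphi-a|\ge y/4$ on a third of each period.

In both cases $|e-\varphi-a|\ge y/4$ on a set of measure at least $c_2>0$.

Now suppose that $d(h_{\theta,\eta},g)<\varepsilon$ and $d(h_{\theta,\eta'},T_eg)<\varepsilon$. By (3), the two log-ratios $\log(g/h_{\theta,\eta})$ and $\log(T_eg/h_{\theta,\eta'})$ are at most $C\varepsilon$ in absolute value, outside a set of measure less than $c_2$. Their difference has the form $e-\varphi-a$, so $y\le C\varepsilon$.

Thus the set of values of $sW$ allowed in (15) meets every translate of $E$ in a set of diameter $O(\varepsilon)$. By (G3), modulo constants, $W$ is the sum of a nondegenerate Gaussian vector in $E$ and an independent process. Conditioning on the latter proves (15).

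*Step 2: the conditioned prior.* Write $\tau=\varepsilon z$. With respect to $d\pi(\theta)\,dz\,dP(W)$, the measure $\varepsilon^{-1}\Pi(\cdot\cap S_\varepsilon)$ has density
$$\varpi(\varepsilon z)\,1\Big\{\min_\eta d(h_{\theta,\eta},T_{\varepsilon zW}1)<\varepsilon\Big\}.$$
Fix $z$, $W$ and an interior $\theta$. The minimising $\eta$ is $\theta+O(\varepsilon)$, so a Taylor expansion shows that the minimum equals $\varepsilon z\rho_\theta(W)+o(\varepsilon)$. The density therefore converges almost everywhere to $\varpi(0)1\{z\rho_\theta(W)<1\}$.

By (15), the region $z>Z$ has mass $O(1/Z)$, uniformly in ε. So the convergence also holds in $L_1$. Moreover $0<E[1/\rho_\theta(W)]\le C$, by (15) and Fatou's lemma. It follows that:

- $\Pi(S_\varepsilon)=O(\varepsilon)$;
- the conditional law of $\theta$ tends to $\pi_0$ in total variation, and $\pi_0\le C\pi$;
- $\|\tau W\|_\infty/\varepsilon$ is tight under the conditioned prior.

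*Step 3: the Bayes factors.* The Hellinger distance between $f$ and $f_\theta$ is $O(\|\tau W\|_\infty)$. Since $n\varepsilon_n^2\to0$, Step 2 gives $\|m(\cdot\mid S_{\varepsilon_n})-m_0\|_1\to0$. We have
$$\frac{B_n(\varepsilon_n)}{B_n^\star}=\frac{m(X\mid S_{\varepsilon_n})}{m_0(X)}\cdot\frac{1-\Pi(S_{\varepsilon_n})}{1-\Pi(S_{\varepsilon_n}\mid X)},$$
so it remains to show that $\Pi(S_{\varepsilon_n}\mid X)\to0$ in probability under $m_0$.

Choose $s_n$ with $\varepsilon_n=o(s_n)$ and $s_n=o(n^{-1/2})$. The same Hellinger bound shows that $m(\cdot\mid\tau\le s_n)$ is within $o(1)$ in $L_1$ of $\int f_\theta^n\,d\pi(\theta)$, which is at least $m_0/C$. Hence, under $m_0$,
$$\Pi(S_{\varepsilon_n}\mid X)\le\frac{\Pi(S_{\varepsilon_n})\,m(X\mid S_{\varepsilon_n})}{\Pi(\tau\le s_n)\,m(X\mid\tau\le s_n)}=O_P(\varepsilon_n/s_n),$$
which tends to zero. ∎

## REFERENCES

Berger, J. O. and Delampady, M. (1987). Testing precise hypotheses. *Statist. Sci.* **2**, 317–352.

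Bungert, L. and Wacker, P. (2020). The lion in the attic: a resolution of the Borel–Kolmogorov paradox. arXiv:2009.04778.

Dass, S. C. and Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference* **119**, 143–152.

Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Statist.* **2**, 63–89.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116**, 133–157.

Kuelbs, J., Li, W. V. and Linde, W. (1994). The Gaussian measure of shifted balls. *Probab. Theory Related Fields* **98**, 143–162.

Lambley, H., Sullivan, T. J. and Taylor, S. (2026). On the Onsager–Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. arXiv:2611.04781.

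Lifshits, M. A. and Linde, W. (2005). Small deviations of weighted fractional processes and average non-linear approximation. *Trans. Amer. Math. Soc.* **357**, 2059–2079.

McVinish, R., Rousseau, J. and Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Statist.* **36**, 337–354.

Rousseau, J. (2007). Approximating interval hypothesis: p-values and Bayes factors. In *Bayesian Statistics 8*. Oxford University Press.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Statist.* **48**, 139–145.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

van der Vaart, A. W. and van Zanten, J. H. (2008a). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36**, 1435–1463.

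van der Vaart, A. W. and van Zanten, J. H. (2008b). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* **3**, 200–222.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12**, 2095–2119.

Verdinelli, I. and Wasserman, L. (1996). Bayes factors, nuisance parameters and imprecise tests. In *Bayesian Statistics 5*. Oxford University Press.

Verdinelli, I. and Wasserman, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26**, 1215–1241.

Wetzels, R., Grasman, R. P. P. P. and Wagenmakers, E.-J. (2010). An encompassing prior generalization of the Savage–Dickey density ratio. *Comput. Statist. Data Anal.* **54**, 2094–2102.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* **109**, 278–295.
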